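# Linear Limited Commitment Problems Are Computable with Two Shocks but Not with Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contraction theorems for dual Bellman operators promise geometric convergence of value iteration in dynamic contracting problems. We ask what convexity and Slater's condition can deliver in many-agent limited commitment economies with rational data and polyhedral technologies. With two shocks, the optimal value at non-negative rational Pareto weights can always be computed to any precision. With three or more, it can be an uncomputable number, and no algorithm can tell whether the first best or only a small fraction of it is sustainable. The examples satisfy every hypothesis of the contraction theorem of Messner, Pavoni, and Sleet (2012), which is therefore false as stated. Their technology is tuned to the discount factor. If outside options may depend on the previous allocation, a single economy has an uncomputable per-period value at every discount factor.

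**JEL codes:** C61, C63, D82, D86.

**Keywords:** Limited Commitment, Duality, Value Iteration, Computability.

## 1 Introduction

Optimal contracts with forward-looking constraints are usually found by iterating on a Bellman operator. In the dual approach, the state is a vector of Pareto weights that accumulates past multipliers. Convergence of the iteration is only part of what is needed, since one must also know when to stop. A contraction property supplies such an error bound.

Messner, Pavoni, and Sleet (2012), henceforth MPS, state that the dual Bellman operator is a contraction under concavity, Slater's condition and the existence of three bounding functions. They identify the construction of these functions as the main obstacle to applications. One may hope that a general construction exists, or that another metric or algorithm makes it unnecessary. This paper shows that no method yields computable error bounds under their hypotheses.

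We work in one of the simplest classes that their framework covers. Several agents choose utilities from a shock-dependent polytope, and each may leave for autarky at any date. All data are rational, and all transition probabilities are positive. There are three results.

First, fix any discount factor and any Markov chain with at least three states. Every positive number that can be effectively approximated from above is the optimal surplus of such an economy, and uncomputable numbers are among them (Theorem 1). The economies satisfy all the hypotheses of MPS, with explicit bounding functions. The number of agents is a universal constant times the number of shocks. Even with these functions in hand, no algorithm can distinguish economies that sustain the first best from those that sustain only a fraction $\varepsilon$ of it (Corollary 1).

Second, three shocks are necessary. With two shocks and any number of agents, the optimal value at non-negative rational weights is computable, so dual value iteration has a stopping rule (Theorem 2). Slater's condition is not needed for this.

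Third, although the technology in Theorem 1 depends on the discount factor, the phenomenon need not be confined to one discount factor. If outside options depend on the previous allocation, one economy with two i.i.d. shocks satisfies Slater's condition and has the same uncomputable per-period surplus at every discount factor (Theorem 3).

These are worst-case results with a large, fixed number of agents. They make no claim about generic economies, one-good risk sharing or the single-agent applications in MPS.

Section 2 illustrates the mechanism. Sections 3 and 4 set out the problem and its dual formulation. Section 5 treats three or more shocks, and Section 6 treats two. Appendix A holds the remaining proofs, and Appendix B contains Theorem 3.

### 1.1 Related literature

The recursive Lagrangian method is due to Marcet and Marimon (2019). Pavoni, Sleet, and Messner (2018) prove a contraction theorem for its dual version under a stronger bounding assumption, which involves a strict margin. Our results do not conflict with that theorem. Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2025) develop recursive methods that extend to non-convex problems. The obstacle found here is present in linear ones.

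Convergence of iteration from above goes back to Abreu, Pearce, and Stacchetti (1990). Thomas and Worrall (1994) already observed that Bellman operators for self-enforcing contracts need not be contractions. That observation concerns one operator, whereas our lower bound concerns all algorithms. Richter and Wong (1999) obtain uncomputable competitive equilibria from computable utility functions. Our primitives are finite lists of rational numbers.

The source of undecidability is the probabilistic automaton, whose value cannot be approximated (Condon and Lipton 1989; Madani, Hanks, and Condon 2003; see Rote 2024). Blondel and Tsitsiklis (2000) carry undecidability from such automata to matrix products. Our auxiliary Proposition 1 adapts the counter comparison of Freivalds (1981) and uses ratios of weighted automata, as in Chistikov et al. (2022). The main new step is to make participation constraints alone enforce the matrix dynamics, although a planner can defer promises, move them across states and mix contracts. The form of Theorem 1 follows the characterization of entropies by Hochman and Meyerovitch (2010).

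Theorem 2 draws on inner approximations of controlled invariant sets (see Rungger and Tabuada 2017) and on semialgebraic invariants built from compact groups (see Almagor et al. 2018).

## 2 A Simple Example

There are three agents and three equally likely i.i.d. shocks, and the discount factor is $\delta$. In state $s$, agent $s$ can be granted a favor of size $x\in[0,1]$. It gives her $(1-\delta/3)x$ and costs each other agent $\delta x/3$. Autarky yields zero.

Suppose that a favor of the same size $x$ is granted in every period. Before the shock is drawn, each agent's lifetime payoff is $x/3$. Afterwards, the beneficiary has $x$ and each contributor has exactly zero. The arrangement is self-enforcing at every scale, with no slack for contributors. Repaying one obligation creates new obligations of the same value.

Slater's condition nevertheless holds. Starting the favors in period 2 gives everyone $\delta x/3>0$ in period 1, and the condition asks for slack only then.

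Section 5 replaces $x$ by a vector of favors. Each change of shock redistributes the outstanding obligations while preserving their total. The optimal surplus is then the largest total that never overloads a capacity constraint, whatever the shocks. With three shocks there are two ways for the shock to change, which is enough to encode any computation.

## 3 Limited commitment problems

There are $I$ agents with discount factor $\delta\in(0,1)$. Shocks lie in $\mathbb S=\{1,\dots,S\}$ and follow a Markov transition $Q$ with positive entries. In state $s$, the feasible vectors of current utilities, net of autarky, form a polytope $C(s)\subset\mathbb R^I$ containing $0$. An *economy* is a list $(\delta,Q,C)$ in which $\delta$, the entries of $Q$ and the vertices of each $C(s)$ are rational. We write $|x|$ for the sum of the coordinates of $x$, and $\mathbf 1$ for a vector of ones.

A plan selects $y_t(s^t)\in C(s_t)$ after each history. It is *incentive-compatible* if
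$$
U(s^t):=\sum_{k\ge0}\delta^kE[y_{t+k}\mid s^t]\ \ge\ 0\qquad\text{for all }t,\ s^t .
$$
Let $W(s)$ be the set of payoffs $U(s_1)$ of such plans when $s_1=s$. It is compact and convex and contains $0$. Given Pareto weights $\mu\in\mathbb R^I$ and a date 0 shock $s$, the optimal value is
$$
V^*(s,\mu)=\sum_{s'}Q(s,s')\max_{w\in W(s')}\mu\cdot w .
$$
We call $V^*(s,\mathbf 1)$ the *optimal surplus*.

This is problem (11) of MPS with $f=0$, $\beta=\delta$, $u^i(s,y)=y^i$ and one constraint for each agent and shock. Their Assumptions 3 and 4 hold automatically, except for the following.

**Assumption 1 (Slater).** *Some incentive-compatible plan makes every coordinate of $U(s_1)$ positive for every $s_1$.*

By convexity, a contract need only change when the shock does. The relevant recursion is
$$
(1-\delta Q(s,s))\,w=y+\delta\sum_{s'\ne s}Q(s,s')\,w(s').\tag{1}
$$

**Lemma 1.** *(i) Every $w\in W(s)$ satisfies (1) for some $y\in C(s)$ and $w(s')\in W(s')$.*

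*(ii) Let $K(s)\subset\mathbb R^I_+$, $s\in\mathbb S$, be bounded sets. If every $w\in K(s)$ satisfies (1) for some $y\in C(s)$ and $w(s')\in K(s')$, then $K(s)\subset W(s)$. If the same holds with $\le$ in (1), then every $w\in K(s)$ is weakly dominated by an element of $W(s)$.*

*Proof.* See Appendix A. □

## 4 The Dual Recursive method

Let $\nu_s(\mu)=\max_{y\in C(s)}\mu\cdot y$. After multipliers are rescaled by transition probabilities, the dual Bellman operator of MPS is
$$
\mathscr DV(s,\mu)=\sum_{s'}Q(s,s')\inf_{\mu'\ge\mu}\big[\nu_{s'}(\mu')+\delta V(s',\mu')\big].
$$
Their Assumption 5 is the following.

**Assumption 2 (Bounds).** *There are real-valued functions $\underline{\underline V}<\underline V\le V^*\le\overline V$ on $\mathbb S\times\mathbb R^I$ with*
$$
\inf(\underline V-\underline{\underline V})>0,\qquad \sup\frac{\overline V-\underline{\underline V}}{\underline V-\underline{\underline V}}<\infty,
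$$
*and with $\underline{\underline V}\le\mathscr D\underline{\underline V}$, $\underline V\le\mathscr D\underline V$ and $\mathscr D\overline V\le\overline V$.*

Define $d(V_1,V_2)=\sup|\ln(V_1-\underline{\underline V})-\ln(V_2-\underline{\underline V})|$. Under Assumptions 1 and 2, Theorem 1 of MPS asserts that for some $\alpha<1$,
$$
d(\mathscr D^kV,V^*)\le\alpha^k\,d(\overline V,\underline V)\tag{2}
$$
for all $k$ and all convex $V$ between $\underline V$ and $\overline V$.

A real number $r$ is *upper semicomputable* if some program enumerates the rationals greater than $r$. We call this a *program for $r$*. The number is *computable* if the rationals below it can be enumerated too, or equivalently if it can be approximated to any requested precision. Every non-degenerate interval contains upper semicomputable numbers that are not computable (Specker 1949).

**Lemma 2.** *Let $V_0(s,\cdot)$ be the support function of a rational polytope containing $\sum_{s'}Q(s,s')W(s')$, for each $s$. For rational $\mu$, the numbers $\mathscr D^kV_0(s,\mu)$ are rational and can be computed from the data. They are at least $V^*(s,\mu)$ and converge to it. In particular, $V^*(s,\mu)$ is upper semicomputable, uniformly in the economy and $\mu$.*

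*Proof.* See Appendix A. □

The question is whether one can ever know that these upper bounds are close.

## 5 Three shocks

Given non-negative $n\times n$ matrices $A_1,A_2$ and a finite word $u$ over $\{1,2\}$, let $A_u$ be the corresponding product, with the first letter acting first. The empty word gives the identity.

**Proposition 1.** *There is an integer $n$ with the following property. From a rational $\varepsilon\in(0,1)$ and a program for a number $r\in[\varepsilon,1]$, one can compute rational column-stochastic $n\times n$ matrices $A_1,A_2$ and a proper subset $J\subset\{1,\dots,n\}$ such that, with $c=\varepsilon/2$ and*
$$
X=\Big\{x\in\mathbb R^n_+:\ |x|\le1,\ \sum_{j\in J}x_j\le c\Big\},\qquad X^\infty=\{x:\ A_ux\in X\text{ for all }u\},
$$
*we have $\max\{|x|:x\in X^\infty\}=r$.*

*Proof.* See Appendix A. □

The set $X^\infty$ is invariant under both matrices and contains every $x\ge0$ with $|x|\le c$.

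Fix a rational $\delta$ and a rational positive $Q$ with $S\ge3$. Create one group of $n$ agents for each shock, so that $I=nS$. Let $\iota_sx\in\mathbb R^I$ equal $x$ on group $s$ and zero elsewhere. Put $A_{ss}=\mathrm{Id}$, put $A_{ss'}=A_1$ if $s'\equiv s+1\pmod S$, and put $A_{ss'}=A_2$ otherwise. Since $S\ge3$, both $A_1$ and $A_2$ occur from every state. The technology is
$$
C(s)=\{y(s,x):x\in X\},\qquad y(s,x)=\iota_sx-\delta\sum_{s'}Q(s,s')\,\iota_{s'}A_{ss'}x.\tag{3}
$$
Thus group $s$ consumes a bundle of favors, and the other groups bear linear costs. Total current utility is $|y(s,x)|=(1-\delta)|x|$. Because $J$ is a proper subset, the first-best surplus is $1$.

**Proposition 2.** *In economy (3), $\iota_sX^\infty\subset W(s)$ and $V^*(s,\mathbf 1)=r$ for every $s$.*

*Proof.* Set $\rho_{ss'}=\delta Q(s,s')/(1-\delta Q(s,s))>0$ and $\rho_s=\sum_{s'\ne s}\rho_{ss'}<1$. With $y=y(s,x)$, equation (1) becomes
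$$
w=\iota_sx+\sum_{s'\ne s}\rho_{ss'}\big(w(s')-\iota_{s'}A_{ss'}x\big).\tag{4}
$$
For $x\in X^\infty$, it is solved by $w=\iota_sx$ and $w(s')=\iota_{s'}A_{ss'}x$. Lemma 1(ii) gives $\iota_sX^\infty\subset W(s)$, so $\max_{W(s)}|w|\ge r$ for every $s$.

For the converse, let $m$ be the largest value of $|w|$ on $\bigcup_sW(s)$. Call $(s,w)$ *maximal* if $w\in W(s)$ and $|w|=m$. Take a maximal pair and decompose it as in (4), using Lemma 1(i).

On group $s$ the subtracted terms vanish and each $w(s')$ is non-negative. Hence $w\ge\iota_sx$, and so $|x|\le m$. Summing all coordinates of (4) gives
$$
m=(1-\rho_s)|x|+\sum_{s'\ne s}\rho_{ss'}|w(s')| .
$$
The right side is an average, with positive weights, of numbers no greater than $m$. Therefore $|x|=m$ and every $(s',w(s'))$ is maximal. Since $w\ge\iota_sx$ and the totals agree, $w=\iota_sx$.

We have shown that every maximal pair has the form $(s,\iota_sx)$ with $x\in X$. In particular, $w(s')=\iota_{s'}x(s')$ for some $x(s')\in X$. The group $s'$ coordinates of (4) now read
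$$
0=\rho_{ss'}\big(x(s')-A_{ss'}x\big).
$$
So whenever $(s,\iota_sx)$ is maximal, so is $(s',\iota_{s'}A_{ss'}x)$ for each $s'\ne s$. By induction $A_ux\in X$ for every word $u$, and $m=|x|\le r$. □

**Proposition 3.** *Economy (3) satisfies Assumption 1. It satisfies Assumption 2 with*
$$
\underline{\underline V}=-1,\qquad
\underline V(s,\mu)=\sum_{s'}Q(s,s')\max_{x\ge0,\ |x|\le c}\mu\cdot\iota_{s'}x,\qquad
\overline V(s,\mu)=\max\{0,\max_i\mu^i\}.
$$

*Proof.* Choose autarky in period 1, and deliver $\iota_{s'}(c/n)\mathbf 1\in W(s')$ after the second shock $s'$. Every agent then has a positive payoff in period 1. This gives Assumption 1.

Proposition 2 gives $0\le\underline V\le V^*$. The function $\overline V$ is the support function of $\{w\ge0:|w|\le1\}$, which contains every $W(s)$, so $V^*\le\overline V$. Also $\underline V\ge c\,(\min Q)\,\overline V$. These facts give the ordering and both bounds in Assumption 2.

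Since $0\in C(s)$, we have $\nu_s\ge0$ and $\mathscr D\underline{\underline V}\ge-\delta>\underline{\underline V}$.

Next, choose $\mu'=t\mathbf 1\ge\mu$ with $t=\overline V(s,\mu)$. This gives $\mathscr D\overline V(s,\mu)\le(1-\delta)t+\delta t=t$.

Finally, let $x\ge0$, $|x|\le c$ and $\mu'\ge\mu$. By (3),
$$
\nu_s(\mu')+\delta\underline V(s,\mu')\ \ge\ \mu'\cdot\Big(y(s,x)+\delta\sum_{s'}Q(s,s')\iota_{s'}A_{ss'}x\Big)=\mu'\cdot\iota_sx\ \ge\ \mu\cdot\iota_sx .
$$
Take the infimum over $\mu'$, maximize over $x$, and average over $s$. The result is $\mathscr D\underline V\ge\underline V$. □

Propositions 1 to 3 establish the main result.

**Theorem 1.** *There is an integer $n$ with the following property. Fix rationals $\delta,\varepsilon\in(0,1)$ and a rational positive transition $Q$ on $S\ge3$ states. From a program for any $r\in[\varepsilon,1]$, one can compute an economy with $nS$ agents that satisfies Assumptions 1 and 2, has first-best surplus $1$, and has $V^*(s,\mathbf 1)=r$ for all $s$. The bounding functions are explicit and do not depend on $r$.*

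Rescaling utilities and applying Lemma 2 shows that, for each such $(\delta,Q)$, the positive optimal surpluses are exactly the positive upper semicomputable numbers.

**Corollary 1.** *Fix $\delta$, $\varepsilon$ and $Q$ as in Theorem 1.*

*(i) No algorithm decides whether an economy of Theorem 1 has optimal surplus $1$ or $\varepsilon$, even when given the bounding functions and promised that one of the two cases holds.*

*(ii) Some economy satisfying Assumptions 1 and 2 has an uncomputable optimal surplus. In it, the error $\mathscr D^k\overline V(s,\mathbf 1)-V^*(s,\mathbf 1)$ tends to zero but is bounded by no computable sequence tending to zero. In particular, (2) fails for every $\alpha<1$.*

*Proof.* (i) Given a Turing machine, let $r=\varepsilon$ if it halts and $r=1$ otherwise. A program for $r$ can be written from the machine. The algorithm would therefore solve the halting problem.

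(ii) Take $r\in[\varepsilon,1]$ upper semicomputable but not computable. By Lemma 2 the iterates at $(s,\mathbf 1)$ are computable and converge to $r$. A computable error bound tending to zero would make $r$ computable.

The iterates at $(s,\mathbf 1)$ lie in $[0,1]$ and $\underline{\underline V}=-1$, so the error is at most $2d(\mathscr D^k\overline V,V^*)$. Thus (2) would bound it by $M\alpha^k$ for a constant $M$. We may increase $M$ and $\alpha<1$ to rationals, which makes this bound computable. □

**Discussion of assumptions.** The proof of Proposition 5 in MPS bounds the modulus using $d(\overline V,\underline{\underline V})$, which is infinite. Their argument needs $\mathscr D\underline{\underline V}-\underline{\underline V}$ to be at least a fixed fraction of $\overline V-\underline{\underline V}$, and Assumption 2 does not supply this. Corollary 1 shows that the gap cannot be closed by changing the metric, the bounding functions or the algorithm. In its economy, no computable sequence whatever converges to the optimal surplus at a computable rate.

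Part (i) does not depend on linearity of the objective. Given $\eta\in(0,1/2]$, add a principal with strictly concave payoff $f(s,y)=-\lambda\|y\|^2$, where $\lambda>0$ is so small that $f\ge-(1-\delta)\eta$ on each $C(s)$. The value moves by at most $\eta$. The proof of Proposition 3 goes through with $\underline V-\eta$ in place of $\underline V$. For $\eta<1-\varepsilon$, the two cases remain separated and undecidable.

## 6 Two shocks

With two shocks, the sequence of changes of state is deterministic. We use this to certify lower bounds on the value.

Let $R\subset\mathbb R^I\times\mathbb R^I$ be a polytope. A *path* is a sequence $(w_t)_{t\ge0}$ with $(w_t,w_{t+1})\in R$. A set $K$ is *viable* if each $w\in K$ has a successor $w'\in K$, meaning $(w,w')\in R$. Let $K^*$ be the union of all viable semialgebraic sets, with real coefficients allowed.

**Proposition 4.** *Every path has a limit point in the closure of $K^*$.*

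*Proof.* See Appendix A. □

**Theorem 2.** *There is an algorithm that, given an economy with $S=2$, a shock $s$, a rational $\mu\ge0$ and a rational $\eta>0$, computes $V^*(s,\mu)$ to within $\eta$.*

*Proof.* Choose a rational $M$ with $W(s)\subset[0,M]^I$ for both shocks. Let $R_s$ consist of the pairs $(w,w')\in[0,M]^{2I}$ that satisfy (1) in state $s$, with $\le$ in place of equality, for some $y\in C(s)$. Let $R$ consist of the pairs $(w,w'')$ such that $(w,w')\in R_1$ and $(w',w'')\in R_2$ for some $w'$.

The set $R$ is a rational polytope containing $(0,0)$. Raising the second component of a pair within $[0,M]^I$ keeps the pair in $R$. Let $\widehat W$ be the convex set of starting points of paths. By Lemma 1, $W(1)\subset\widehat W$, and each point of $\widehat W$ is weakly dominated by one of $W(1)$. Hence $\sup_{\widehat W}\mu\cdot w=\max_{W(1)}\mu\cdot w$.

Clearly $K^*\subset\widehat W$. We claim that $K^*$ is dense in $\widehat W$. Take $w_0$ in the relative interior of $\widehat W$, a path $(w_t)$ from it, and $\epsilon\in(0,1)$. Since $\widehat W\subset\mathbb R^I_+$, all its points vanish in every coordinate where $w_0$ does. Proposition 4 therefore provides $T\ge1$, a viable semialgebraic set $K$ and a point $z\in K$ with
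$$
w_T\le z+\epsilon w_0 .
$$
The sequence $v_t=(1-\epsilon)w_t$ is also a path, and $v_T\le(1-\epsilon)z+\epsilon v_0$. So $v_{T-1}$ has the successor $(1-\epsilon)z+\epsilon v_0$. As $R$ is convex, the set
$$
\operatorname{conv}\big(K\cup\{v_0,\dots,v_{T-1}\}\big)
$$
is viable. It is semialgebraic by the Carathéodory and Tarski–Seidenberg theorems. Thus $(1-\epsilon)w_0\in K^*$, which proves the claim.

Now enumerate all rationals $b$ and all formulas $\varphi(w,\tau)$ of the theory of real closed fields, where $\tau$ is a vector of parameters. Consider the sentence "for some $\tau$, the set $\{w:\varphi(w,\tau)\}$ is viable and contains a point with $\mu\cdot w>b$." It is decidable (Tarski 1951). By density, the values of $b$ for which some such sentence is true are exactly the rationals below $\max_{W(1)}\mu\cdot w$.

The same applies to $W(2)$, so we obtain lower bounds converging to $V^*(s,\mu)$. Run this search alongside the iteration of Lemma 2, started from the support function of $[0,M]^I$. Stop when the two bounds are within $\eta$. □

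# Appendices

## A Proofs

**Proof of Lemma 1.** (i) Take a plan delivering $w$ in state $s$. Let $y_k$ be its action after $k$ repetitions of $s$, and let $w_k(s')\in W(s')$ be its continuation payoff if the shock then moves to $s'$. With $\lambda=\delta Q(s,s)$,
$$
w=\sum_{k\ge0}\lambda^k\Big[y_k+\delta\sum_{s'\ne s}Q(s,s')w_k(s')\Big].
$$
Average the $y_k$ and the $w_k(s')$ with weights $(1-\lambda)\lambda^k$. The averages lie in the compact convex sets $C(s)$ and $W(s')$, and they satisfy (1).

(ii) Keep the promise $w$ and the action $y$ while the shock repeats. Switch to the promise $w(s')$ when it moves to $s'$. At every history, the promise equals the action plus the discounted expected next promise, or is at most this sum in the inequality case. Promises are bounded, so iteration shows that payoffs equal, or weakly exceed, the promises. These are non-negative. □

**Proof of Lemma 2.** Let $P_0(s)$ be the given polytopes and define
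$$
P_k(s)=\sum_{s'}Q(s,s')\big[(C(s')+\delta P_{k-1}(s'))\cap\mathbb R^I_+\big].
$$
These are rational polytopes containing $0$, and they can be computed. By linear programming duality and induction, $\mathscr D^kV_0(s,\cdot)$ is the support function of $P_k(s)$.

Thus $\mathscr D^kV_0(s,\mu)$ is the value of a $k$-period problem with participation constraints and terminal promises in $P_0$. This problem relaxes the original one, so its value is at least $V^*(s,\mu)$.

From any subsequence of solutions, extract a further one along which actions converge at every history. The terminal promises are bounded and discounted, so payoffs converge at every history too. The limit plan is incentive-compatible. Hence $\limsup_k\mathscr D^kV_0(s,\mu)\le V^*(s,\mu)$. □

**Proof of Proposition 1.** *Step 1: words that encode computations.* Let $P_k$ be the $k$-th recursively enumerable set of pairs of positive integers. Fix a counter machine that, started with counters $(k,p,q,0,\dots,0)$, halts exactly when $(p,q)\in P_k$, and that empties its counters before halting (Minsky 1967). Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. From $\varepsilon$ and the program for $r$, compute $k$ such that
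$$
P_k=\{(p,q):\ c\,(2+p/q)>r\}.
$$
Since $r\ge2c$, the infimum of $c\,(2+p/q)$ over $P_k$ is $r$.

Add a scratch counter numbered $0$. For each counter $j$, introduce letters $+_j$, $-_j$ and $0_j$. Introduce also letters $\mathsf k,\mathsf p,\mathsf q$, which act as $+_1,+_2,+_3$. Read a word as a list of operations on integer counters that start at zero. Call it *balanced* if counter $j$ is zero at each occurrence of $0_j$, for every $j$, and all counters end at zero.

Let $\mathcal L$ be the regular language of words consisting of a prefix in $\mathsf k^*\mathsf p^+\mathsf q^+$ followed by a transcript of a route through the machine's flow chart from start to halt. In a transcript, an increment is written $+_j$ and a zero branch is written $0_j$. A decrement branch is written as any word in
$$
-_j\,(-_j\,+_0)^*\,0_j\,(+_j\,-_0)^*\,0_0 .
$$
In a balanced word, this block can occur only when counter $j$ is positive, and its net effect is to lower that counter by one. Conversely, every genuine decrement can be written this way. So $\mathcal L$ contains a balanced word that loads $(k,p,q)$ exactly when $(p,q)\in P_k$.

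*Step 2: a ratio that detects them.* Call a function of words *recognizable* if it has the form $\phi^\top B_u\psi$, with non-negative rational vectors $\phi,\psi$ and one non-negative rational matrix for each letter. Indicators of regular languages and counts of letters are recognizable. Products of recognizable functions are recognizable, by taking Kronecker products.

Put $\kappa=2/c$. For each counter $j$, define $\Pi_j$ in dimension two, with $\psi=(1/2,1/2)^\top$ and $\phi=(1,1)^\top$. Letters that raise counter $j$ act by $\operatorname{diag}(\kappa,1/\kappa)$, and $-_j$ acts by its inverse. The letter $0_j$ acts by the matrix with all entries $1/2$. Other letters act by the identity. Then
$$
\Pi_j(u)=\prod\tfrac12\big(\kappa^{\ell}+\kappa^{-\ell}\big).
$$
The product runs over the segments into which the letters $0_j$ cut $u$, and $\ell$ is the net change of counter $j$ in the segment. Hence $\Pi=\prod_j\Pi_j$ equals $1$ on balanced words and is at least $\kappa/2=1/c$ on all others.

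For a word $u$ without the letter $\mathsf k$, let $p$ and $q$ count its letters $\mathsf p$ and $\mathsf q$, and set
$$
a(u)=q\,1_{\mathcal L}(\mathsf k^ku),\qquad b(u)=(p+q)\,1_{\mathcal L}(\mathsf k^ku)\,\Pi(\mathsf k^ku).
$$
Both are recognizable. Their dimensions do not depend on $k$ or $\varepsilon$, because the prefix changes only the initial vector and $\kappa$ changes only entries.

The two functions vanish on the same words. Elsewhere, $c\,(1+b/a)$ equals $c\,(2+p/q)$ if $\mathsf k^ku$ is balanced and exceeds $1$ if it is not. Since $r\le1$, Step 1 gives
$$
\sup_{u:\,a(u)>0}\frac{a(u)}{a(u)+b(u)}=\frac cr.\tag{5}
$$

*Step 3: stochastic matrices.* By a direct sum, write $a(u)=\phi_a^\top B_u\psi$ and $b(u)=\phi_b^\top B_u\psi$. Multiply all vectors and matrices by one small positive rational. This preserves (5). Add an absorbing state with zero output to collect the missing mass. We may then assume that $\psi$ is a probability vector, the matrices are column-stochastic, and $\phi_a+\phi_b\le\mathbf 1$.

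Take two copies of the state space, called *off* and *on*, and let the existing letters act within each copy. Let $e$ be the distribution $\psi$ placed in the off copy. Add two letters:

- The letter $\mathsf r$ sends every state to $e$.
- The letter $\#$ switches state $i$ of the off copy to the on copy with probability $\phi_a(i)$, and state $i$ of the on copy to the off copy with probability $\phi_b(i)$. Whether or not a switch occurs, it then redraws the state within the copy from $\psi$.

Start from $e$ and let $\theta$ be the mass of the on copy. Initially, and after each $\#$ or $\mathsf r$, the distribution is $((1-\theta)\psi,\theta\psi)$. The old letters do not change $\theta$. Reading $u\#$ changes it to
$$
(1-a(u)-b(u))\,\theta+a(u).
$$
If $a(u)=0$, this is $\theta$. Otherwise it is a convex combination of $\theta$ and $a(u)/(a(u)+b(u))$, and repeating $u\#$ drives $\theta$ to that ratio. By (5), the supremum of $\theta$ over all words is $c/r$.

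*Step 4: two letters.* List the letters as $\sigma_0=\mathsf r,\sigma_1,\dots,\sigma_{h-1}$ and add a register with values modulo $h$. The matrix $A_1$ adds one to the register. The matrix $A_2$ applies $\sigma_i$, where $i$ is the register's value, and clears the register. Let $J$ be the on copy, with any register value, and give $e$ a clear register. The dimension $n$ is an absolute constant. We have
$$
A_2^2x=|x|e\ \text{ for all }x\ge0,\qquad \sup_u\sum_{j\in J}(A_ue)_j=c/r .
$$
The second identity and $r\le1$ give $re\in X^\infty$. If $x\in X^\infty$, the first gives $|x|e\in X^\infty$. The second then gives $|x|\,c/r\le c$, that is, $|x|\le r$. □

**Proof of Proposition 4.** *Step 1: passage to a face.* Let $F=\{x:(x,x)\in R\}$. The averages $T^{-1}\sum_{t<T}(w_t,w_{t+1})$ lie in $R$, and their two components differ by $O(1/T)$. So each of their limit points is $(x,x)$ for some $x\in F$.

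Choose $x^\circ$ in the relative interior of $F$. Let $R_0$ be the face of $R$ that has $(x^\circ,x^\circ)$ in its relative interior. Let $g$ be an affine function that is non-negative on $R$ and vanishes there exactly on $R_0$. The function $x\mapsto g(x,x)$ is non-negative on $F$ and zero at $x^\circ$, so it vanishes on $F$.

Consequently the time averages of $g(w_t,w_{t+1})$ tend to zero. For each $j$ there is then $t_j\ge2j$ with
$$
\sum_{t=t_j-j}^{t_j+j}g(w_t,w_{t+1})<1/j .
$$
Along a subsequence, $w_{t_j+t}$ converges for every integer $t$. The limit is a two-sided path for $R_0$.

Let $W_0$ be the compact convex set of points on two-sided $R_0$-paths. It now suffices to show that $W_0$ lies in the closure of $K^*$. Translate coordinates so that $x^\circ=0$.

*Step 2: linear structure.* Let $E$ be the span of $R_0$, so that $R_0$ is a neighborhood of $0$ in $E$. Let $H$ be the linear space of points on bounded two-sided $E$-paths. Scaling such paths shows that $W_0$ is a neighborhood of $0$ in $H$. All interiors below are relative to $H$.

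Every point of $H$ has an $E$-successor in $H$. Choose a linear map $L:H\to H$ with $(x,Lx)\in E$, and put $E_0=\{v\in H:(0,v)\in E\}$. The $E$-successors of $x$ in $H$ are exactly $Lx+E_0$.

Let $Y$ be the smallest $L$-invariant subspace containing $E_0$. By the pole assignment theorem (Wonham 1967), some linear $\Phi:H\to E_0$ makes $L+\Phi$ nilpotent on $Y$. Replace $L$ by $L+\Phi$. There is then a compact convex neighborhood $N$ of $0$ in $Y$ such that $LN\subset\frac12N$ and $(x,Lx)\in R_0$ for all $x\in N$.

Let $\pi:H\to H/Y$ be the quotient map, and let $\bar L$ be the map induced by $L$. Whenever $x,x'\in H$ and $(x,x')\in E$, we have $\pi x'=\bar L\pi x$. So every vector of $H/Y$ lies on a bounded two-sided orbit of $\bar L$. It follows that $\bar L$ is invertible and that its integer powers are bounded.

The closure $\Gamma$ of these powers is a compact group, and it preserves $\pi W_0$. After diagonalization over $\mathbb C$, it is a closed subgroup of a torus and so is defined by finitely many monomial equations. Its orbits are therefore semialgebraic.

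*Step 3: a viable semialgebraic set.* Fix $x\in W_0$ and $\epsilon\in(0,1)$. Define
$$
Z=\Gamma\,\pi\big((1-\epsilon)^2x\big),\qquad K_1=(1-\epsilon)W_0+\epsilon N,\qquad K_2=(1-\epsilon)W_0+\tfrac\epsilon2N .
$$
By convexity of $R_0$, every point of $K_1$ has an $R_0$-successor in $K_2$.

We claim that the compact set $K_2\cap\pi^{-1}Z$ lies in the interior of $K_1$. Let $v$ belong to it. As $\Gamma$ preserves $\pi W_0$, some $v'\in(1-\epsilon)^2W_0$ has $\pi v'=\pi v$, and this $v'$ is interior to $K_1$. Since $v-v'\in Y$, for small $\lambda>0$ we have
$$
v''=v+\lambda(v-v')\in v+\tfrac\epsilon2N\subset K_1 .
$$
The point $v$ is a convex combination of $v'$ and $v''$ with positive weight on $v'$. It is therefore interior to $K_1$.

Cover $K_2\cap\pi^{-1}Z$ by finitely many closed balls of $H$ contained in $K_1$, and let $P$ be their union. The set $K=P\cap\pi^{-1}Z$ is semialgebraic and contains $(1-\epsilon)^2x$. Each of its points has a successor in $K_2$ whose projection lies in $\bar LZ=Z$. That successor belongs to $K$, so $K$ is viable. Letting $\epsilon\to0$ completes the proof. □

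## B An Extension

The technology (3) depends on $\delta$. This dependence can be removed if outside options respond to past allocations.

Take $n$, $A_1$, $A_2$ and $X$ from Proposition 1. There are $n$ agents and two equally likely i.i.d. shocks. Current utilities $y_t$ are chosen from $X$. An agent who leaves at date $t+1$ receives her share of the stream obtained by letting $y_t$ evolve passively, each shock $s$ mapping $y$ to $A_sy$. This outside stream is not subject to the capacity constraint. None of these primitives involves $\delta$.

With $\bar A=(A_1+A_2)/2$ and $G=(\mathrm{Id}-\delta\bar A)^{-1}$, the participation constraints are
$$
U(s^{t+1})\ \ge\ G\,A_{s_{t+1}}\,y_t(s^t),\qquad t\ge1.\tag{6}
$$
They are linear in the current action and in continuation payoffs, so they have the form allowed by Definition 1 of MPS.

**Theorem 3.** *Let $r\in(0,1]$ be upper semicomputable, and construct the economy above with a rational $\varepsilon\in(0,r)$. For every $\delta\in(0,1)$, it satisfies Assumptions 3 and 4 of MPS, including Slater's condition, and its optimal surplus is $r/(1-\delta)$. In particular, its optimal per-period surplus can be the same uncomputable number at every discount factor.*

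*Proof.* A plan that evolves passively from a point of $X^\infty$ stays in $X$ and meets (6) with equality. This shows that the surplus $r/(1-\delta)$ is attainable.

Choose $y_1=0$ and $y_2=(c/n)\mathbf 1$, and evolve passively thereafter. This plan is incentive-compatible and meets the first-period constraints strictly, which gives Slater's condition. The other parts of the two assumptions follow from linearity and compactness.

Let $m/(1-\delta)$ be the maximum of $|U(s_1)|$ over incentive-compatible plans and first shocks. It is attained by compactness. Continuations of incentive-compatible plans are incentive-compatible, so summing (6) over agents gives
$$
\frac{|y_t|}{1-\delta}\le|U(s^{t+1})|\le\frac m{1-\delta}.
$$
In a maximizer, therefore, $|y_t|=m$ at every history following the maximizing first shock. Both inequalities are then equalities, and every constraint in (6) binds. Consequently
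$$
U(s^t)=y_t+\delta G\bar Ay_t=Gy_t
$$
at each such history. Substituting into the binding constraint gives $Gy_{t+1}=GA_{s_{t+1}}y_t$, so $y_{t+1}=A_{s_{t+1}}y_t$. Thus $y_1\in X^\infty$ and $m\le r$. □

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica 58*, 1041–1063.

Almagor, S., D. Chistikov, J. Ouaknine, and J. Worrell (2018). O-minimal invariants for linear loops. *Proceedings of ICALP*.

Bloise, G. and P. Siconolfi (2022). A Negishi approach to recursive contracts. *Econometrica 90*, 2821–2855.

Blondel, V. and J. Tsitsiklis (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters 41*, 135–140.

Chistikov, D., S. Kiefer, A. Murawski, and D. Purser (2022). The big-O problem. *Logical Methods in Computer Science 18*. arXiv:2007.07694.

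Condon, A. and R. Lipton (1989). On the complexity of space bounded interactive proofs. *Proceedings of FOCS*, 462–467.

Freivalds, R. (1981). Probabilistic two-way machines. *Proceedings of MFCS*, 33–45.

Hochman, M. and T. Meyerovitch (2010). A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics 171*, 2011–2038.

Madani, O., S. Hanks, and A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence 147*, 5–34.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

Messner, M., N. Pavoni, and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*, 133–172.

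Richter, M. and K.-C. Wong (1999). Non-computability of competitive equilibrium. *Economic Theory 14*, 1–27.

Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

Rungger, M. and P. Tabuada (2017). Computing robust controlled invariant sets of linear systems. *IEEE Transactions on Automatic Control 62*, 3665–3670.

Shen, C., F. Kübler, and Z. Zhou (2025). Recursive contracts in non-convex environments. arXiv:2511.20303.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic 14*, 145–158.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Thomas, J. and T. Worrall (1994). Foreign direct investment and the risk of expropriation. *Review of Economic Studies 61*, 81–108.

Wonham, W. M. (1967). On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control 12*, 660–665.
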